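# On the Spectrum of Metropolis-Hastings Algorithms with Weakly Dependent Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the proposal of a Metropolis-Hastings algorithm is reversible with respect to a probability measure $\nu$ and has norm $\rho$ on the centered functions of $L^2(\nu)$. For every target absolutely continuous with respect to $\nu$, we show that the spectrum of the chain on centered functions lies within $7\rho^{2/3}$ of the essential range of the rejection probability. The case $\rho=0$ is the known theorem on the independence sampler, and the exponent $2/3$ is optimal. If $r^*$ is the essential supremum of the rejection probability, the $L^2$ rate of convergence is at most $r^*+\{\rho^2r^*(1-r^*)\}^{1/3}+4\rho$. Some proposals and targets attain this bound up to $6\rho$. The estimates are informative for small $\rho$. They do not depend on the dimension and require neither compactness nor regularity of the target.

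*Key words:* Metropolis-Hastings algorithm, rejection probability, reversible proposal, spectral gap, spectral perturbation.

*MSC Numbers:* 60J05, 60J22, 65C05, 47A55

## 1 Introduction

The Metropolis-Hastings (MH) algorithm turns a proposal kernel into a Markov chain with a prescribed stationary distribution $\pi$ by rejecting some of the proposed moves. The spectrum of the induced operator $K_0$ on centered functions governs the rate of convergence of the chain and the variance of its averages, but it is rarely known. The main exception is the Independent Metropolis-Hastings algorithm (IMH). On discrete spaces, Liu (1996) found that its eigenvalues are values of the rejection probability $r$. On general spaces, Atchadé and Perron (2007) and Gåsemyr (2006) proved that its spectrum is contained in the essential range of $r$. For non-atomic $\pi$, the rate of convergence is exactly $r^*=\text{ess-sup}(r)$. See also Mengersen and Tweedie (1996), Smith and Tierney (1996) and Wang (2022).

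Less is known once the proposal depends on the current state. When the accepted part of the kernel is compact, Atchadé and Perron (2007) identify the essential spectrum with that of multiplication by $r$, but their argument does not locate the eigenvalues. For proposals reversible with respect to a probability measure $\nu$, the spectral gap has been bounded in terms of the oscillation of $\log(d\pi/d\nu)$ (Madras and Piccioni (1999), Vollmer (2015)). It has also been shown to be positive under regularity or drift conditions (Hairer et al. (2014), Kim and Rao (2026)). These results do not reduce to the exact rate when the proposal is independent, and they do not describe the interior of the spectrum.

In this note we ask whether the theorem on the IMH is stable. If the proposal is nearly independent, must the spectrum be near the range of $r$, whatever the target? We measure dependence by the norm $\rho$ of a $\nu$-reversible proposal on centered functions. Direct perturbation of the IMH does not answer the question, because the two rejection probabilities can differ by a quantity of order one however small $\rho$ is.

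The natural guess for the rate is $\|K_0\|\le r^*+\rho$. It holds when $\pi$ is $\nu$ conditioned on a set (see Rudolf and Sprungk (2018), Lemma 18, and Kim and Rao (2026), Lemma 2). We show that it is false in general. By Theorems 2.1 and 2.2, the worst rate over all reversible proposals and all targets with given $r^*<1$ is

$$r^*+\{\rho^2r^*(1-r^*)\}^{1/3}+O(\rho),$$

with an absolute constant in the remainder.

We then consider the whole spectrum. Theorem 2.3 places it within $7\rho^{2/3}$ of the essential range of $r$, and the exponent is again optimal. Corollary 2.2 gives the analogue for non-reversible proposals with a density, with $\rho$ replaced by a Hilbert-Schmidt norm. Finally, for the preconditioned Crank-Nicolson (pCN) proposal, Theorem 2.4 gives the exact asymptotics of the largest value of $\|K_0\|-r^*$ as $\rho\to0$. It is of order $\rho\sqrt{\log(1/\rho)}$ in every dimension.

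The proofs rest on quadratic forms. We cut the accepted part of the kernel at a level of the weight $d\pi/d\nu$, using the integral that appears in the transition formula of Smith and Tierney (1996). A related decomposition over level sets was used by Rudolf and Ullrich (2013) to prove positivity. The part above the cut is close to an operator of rank one. The part below it is a killed chain, whose quasi-stationary distribution turns out to be a warm start for the proposal.

## 2 The Spectrum of the Metropolis-Hastings Chain

Let $(\mathcal S,\mathcal F,\nu)$ be a probability space and let $Q$ be a transition kernel reversible with respect to $\nu$. We do not assume that $Q(x,\cdot)$ has a density. The target is any probability measure $\pi(dx)=w(x)\nu(dx)$, and we write $\mathcal S_+=\{w>0\}$. A move from $x\in\mathcal S_+$ to $y$ is accepted with probability $\alpha(x,y)=\min(1,w(y)/w(x))$. The chain induces on $L^2(\pi)$ the self-adjoint operator

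$$K=M_r+U,\qquad Uf(x)=\int\alpha(x,y)f(y)Q(x,dy).\tag{2.1}$$

Here $a=U1$ is the acceptance probability, $r=1-a$ is the rejection probability, and $M_r$ is multiplication by $r$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, whose elements are extended by zero outside $\mathcal S_+$. For $D\subseteq\mathcal S_+$, $L^2(D)$ is the subspace of functions vanishing outside $D$. Inequalities between functions hold almost everywhere. We write

$$\mathcal E(f)=\langle f,(I-K)f\rangle=\pi(af^2)-\langle f,Uf\rangle .$$

Let $K_0$ be the restriction of $K$ to $L^2_0(\pi)=\{f:\pi(f)=0\}$ and let $\sigma(K_0)$ be its spectrum. The norm $\|K_0\|$ is the $L^2$ rate of convergence. For irreducible aperiodic chains, $\|K_0\|<1$ is equivalent to geometric ergodicity (Roberts and Rosenthal (1997), Roberts and Tweedie (2001)). We set

$$\text{ess-ran}(r)=\{\lambda:\pi(|r-\lambda|<\epsilon)>0\text{ for all }\epsilon>0\},$$

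and denote by $r^*$ the largest element of this compact set. We put $a_*=1-r^*$.

We use two measures of the dependence of the proposal. The first is the norm $\rho$ of $Q$ on $L^2_0(\nu)$. For $g,h\in L^2(\nu)$,

$$|\nu(g\,Qh)-\nu(g)\nu(h)|\le\rho\,\{\nu(g^2)\nu(h^2)\}^{1/2},\tag{2.2}$$

and the second moments may be replaced by variances.

The second measures how well one step of $Q$ mixes from a warm start. Put $\chi^2(\mu)=\nu\{(d\mu/d\nu-1)^2\}$ and $\|\mu-\mu'\|_{var}=\sup_B|\mu(B)-\mu'(B)|$. Define

$$\kappa=\inf\{u>0:\ \|\mu Q-\nu\|_{var}\le u\text{ for every probability }\mu\text{ with }\chi^2(\mu)\le1/u\}.$$

The property in braces holds for every $u>\kappa$. Since $\|\mu Q-\nu\|_{var}\le\frac\rho2\sqrt{\chi^2(\mu)}$, we have

$$\kappa\le(\rho/2)^{2/3}.\tag{2.3}$$

For the IMH, $Q(x,\cdot)=\nu$ and $\rho=\kappa=0$. Three preliminary results will be needed.

**Proposition 2.1.** *Let $u>\kappa$, let $\psi:\mathcal S\to[0,1]$ be measurable, and let $\delta=\pm(Q\psi-\nu(\psi))$. Then:*

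*(a) $|\nu(m\delta)|\le u$ for every probability density $m$ with $\nu(m^2)\le1/u$;*

*(b) $\nu(\delta\ge u)\le u$;*

*(c) $\nu\{(\delta-u)_+^2\}\le u^3$.*

*Proof.* By reversibility, $|\nu(m\delta)|\le\|(m\nu)Q-\nu\|_{var}$ or, directly, $\nu(m\delta)=\pm\{(m\nu)Q(\psi)-\nu(\psi)\}$. This gives (a).

If (b) failed, the law $\mu=\nu(\cdot\mid\delta\ge u)$ would satisfy $\chi^2(\mu)\le1/u'$ for $\kappa<u'<u$. We would get $u\le\mu(\delta)\le u'$, a contradiction.

For (c), let $h=(\delta-u)_+$ and $n=\nu(h^2)^{1/2}$, and assume $n>0$. By (b) and the Cauchy-Schwarz inequality, $\nu(h)\le n\sqrt u$. Hence $m=1+(h-\nu(h))/(n\sqrt u)$ is a probability density with $\chi^2(m\nu)\le1/u$. Since $\nu(\delta)=0$, we obtain $u\ge\nu(m\delta)=\nu(h\delta)/(n\sqrt u)\ge n/\sqrt u$. $\square$

We now cut $U$ at a level $t>0$ of the weight. Define

$$\psi_t=\min(1,w/t),\qquad L_t=\{0<w\le t\},\qquad H_t=\{w>t\},$$

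$$A(t)=\nu(\psi_t)=\nu(H_t)+\pi(L_t)/t.\tag{2.4}$$

The function $A$ is continuous and non-increasing, and it takes every value in $(0,\nu(\mathcal S_+))$. Since $\alpha(x,y)=\psi_{w(x)}(y)$,

$$Q\psi_t\le a\ \text{ on }L_t,\qquad Q\psi_t\ge a\ \text{ on }H_t.\tag{2.5}$$

Set

$$U_t^+f(x)=\int\psi_{\max(t,w(x))}(y)f(y)Q(x,dy),\qquad U_t^-=U-U_t^+.$$

Both kernels are non-negative, and the kernel of $U_t^-$ vanishes outside $L_t\times L_t$. Their total masses are

$$U_t^+1=Q\psi_t\ \text{ on }L_t,\qquad U_t^+1=a\ \text{ on }H_t,\qquad U_t^-1=(a-Q\psi_t)1_{L_t}.\tag{2.6}$$

For $x,y\in\mathcal S_+$ we have

$$w(x)\,\psi_{\max(t,w(x))}(y)=w(x)w(y)\int_t^\infty1_{L_s}(x)1_{L_s}(y)\frac{ds}{s^2},$$

and $w(x)\alpha(x,y)$ is the same integral taken over $(0,\infty)$. Thus $U_t^\pm$ are self-adjoint. With $f_s=wf1_{L_s}\in L^2(\nu)$,

$$\langle f,U_t^-f\rangle=\int_0^t\nu(f_sQf_s)\frac{ds}{s^2},\qquad\langle f,U_t^+f\rangle=\int_t^\infty\nu(f_sQf_s)\frac{ds}{s^2},\qquad\int_0^\infty\nu(f_s^2)\frac{ds}{s^2}=\|f\|^2.\tag{2.7}$$

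Let $J$ and $J_t^\pm$ be the operators $U$ and $U_t^\pm$ of the IMH with the same target and proposal $\nu$.

**Proposition 2.2.** *The operators $J$, $J_t^+$ and $J_t^-$ are compact and non-negative definite. They differ from $U$, $U_t^+$ and $U_t^-$ respectively by at most $\rho$ in norm. Moreover $\langle f,Uf\rangle\le(\rho+\nu(D))\|f\|^2$ for $f\in L^2(D)$.*

*Proof.* For the IMH, $\nu(f_sQf_s)=\nu(f_s)^2\ge0$. The norm bounds follow from (2.2) and (2.7). The kernels of $J$ and $J_t^\pm$ with respect to $\pi$ are bounded by $\{w(x)w(y)\}^{-1/2}$, so these operators are Hilbert-Schmidt. Finally, for $f\in L^2(D)$,

$$\langle f,Jf\rangle=\int_0^\infty\pi(f1_{L_s})^2\frac{ds}{s^2}\le\|f\|^2\int_0^\infty\pi(D\cap L_s)\frac{ds}{s^2}=\nu(D)\|f\|^2.\qquad\square$$

In particular $U\ge-\rho I$ and $U_t^\pm\ge-\rho I$. The next result is the main tool. Note that $f\mapsto\nu(\psi_tf)$ is a bounded functional on $L^2(\pi)$.

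**Proposition 2.3.** *Let $t>0$, and let $D\subseteq\mathcal S_+$ be a set on which $a\ge c$. Define*

$$\tau=\int_{D\cap H_t}\Big(1-\frac tw\Big)d\nu,\qquad\gamma=\inf\{\pi(af^2)-\langle f,U_t^-f\rangle:\ f\in L^2(D\cap L_t),\ \|f\|=1\},$$

*with $\inf\emptyset=+\infty$.*

*(a) If $f\in L^2(D)$ and $\nu(\psi_tf)=0$, then $\mathcal E(f)\ge\{\min(\gamma,c-\tau)-\rho\}\|f\|^2$.*

*(b) If $\gamma<c-\rho$, there is a probability density $m$ with respect to $\nu$ such that*

$$\nu(m^2)\le\frac1{c-\gamma-\rho}\qquad\text{and}\qquad\nu(m\,Q\psi_t)\le\gamma.$$

*Proof.* (a) The constraint reads $\pi(f1_{L_t})=-\pi(f1_{H_t}t/w)$. Hence, for $s\ge t$,

$$\pi(f1_{L_s})=\int_{D\cap H_t}f\,(1_{L_s}-t/w)\,d\pi.$$

On $H_t$ we have $\int_t^\infty(1_{L_s}-t/w)^2s^{-2}ds=(1-t/w)/w$. The Cauchy-Schwarz inequality therefore gives

$$\langle f,J_t^+f\rangle=\int_t^\infty\pi(f1_{L_s})^2\frac{ds}{s^2}\le\tau\|f1_{H_t}\|^2.$$

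Since $U_t^-$ only involves $f1_{L_t}$, Proposition 2.2 yields

$$\mathcal E(f)\ge\gamma\|f1_{L_t}\|^2+(c-\tau)\|f1_{H_t}\|^2-\rho\|f\|^2.$$

(b) Let $T$ be the compression of $M_a-U_t^-$ to $L^2(D\cap L_t)$. By Proposition 2.2, it is a compact perturbation of an operator bounded below by $c-\rho$. By Weyl's theorem its essential spectrum lies in $[c-\rho,\infty)$, so $\gamma$ is an eigenvalue of $T$.

Replacing $f$ by $|f|$ does not increase $\langle f,Tf\rangle$. Thus there is an eigenfunction $f\ge0$, which we normalize by $\pi(f)=1$. It satisfies

$$(a-\gamma)f=U_t^-f\quad\text{on }D\cap L_t.\tag{2.8}$$

Put $m=wf$. This is a probability density, and $m\in L^2(\nu)$ because $w\le t$ where $f\ne0$. We have

$$w(x)\,U_t^-f(x)\le\int\min(w(x),w(y))f(y)Q(x,dy)\le Qm(x).$$

So (2.8) gives $(c-\gamma)m\le Qm$. Multiplying by $m$ and using (2.2), we get $(c-\gamma)\nu(m^2)\le1+\rho\,\nu(m^2)$, which is the first inequality.

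For the second, integrate (2.8) with respect to $\pi$ and use (2.6):

$$\pi(af)-\gamma\le\langle1,U_t^-f\rangle=\langle U_t^-1,f\rangle=\pi(af)-\nu(m\,Q\psi_t).\qquad\square$$

We can now bound the rate of convergence.

**Theorem 2.1.** *For every $\nu$-reversible proposal and every target $\pi\ll\nu$,*

$$\|K_0\|\le r^*+\kappa+3\rho\tag{2.9}$$

*and*

$$\|K_0\|\le r^*+\{\rho^2r^*(1-r^*)\}^{1/3}+4\rho.\tag{2.10}$$

*Proof.* The argument is valid with any upper bound for $\rho$ in place of $\rho$. We may therefore assume $\rho>0$ and obtain the case $\rho=0$ in the limit. Since $K\ge-\rho I$, only the top of the spectrum needs to be bounded. We may also assume $a_*>3\rho$, as both bounds are otherwise trivial.

Let $p=\nu(\mathcal S_+)$. Integrating $a_*\le Q1_{\mathcal S_+}$ over $\mathcal S_+$ and using (2.2) gives $a_*p\le p^2+\rho p$. Thus $p\ge a_*-\rho$, and we can choose $t$ with

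$$A(t)=a_*-2\rho.$$

We apply Proposition 2.3 with $D=\mathcal S_+$ and $c=a_*$, and we claim that $\tau\le2\rho/3$.

*Proof of the claim:* Let $G(s)=\nu(H_s)$. By (2.5) and (2.2), and since $\psi_s^2\le\psi_s$,

$$a_*G(s)\le\nu(1_{H_s}Q\psi_s)\le G(s)A(s)+\rho\sqrt{G(s)A(s)}.$$

For $s\ge t$ we have $a_*-A(s)\ge2\rho$, so that

$$G(s)\le\frac{\rho^2A(s)}{(a_*-A(s))^2}\le\frac{A(s)}4.$$

Moreover $sA(s)=\int_0^sG$. Hence $A$ is locally Lipschitz, and $-sA'(s)=A(s)-G(s)\ge\frac34A(s)$ for almost every $s\ge t$. Using $1-t/w\le\log(w/t)$, we obtain

$$\tau\le\int_t^\infty G(s)\frac{ds}s\le\frac{4\rho^2}3\int_t^\infty\frac{-A'(s)\,ds}{(a_*-A(s))^2}\le\frac{4\rho^2}3\cdot\frac1{2\rho}.$$

This proves the claim.

Put $e=\max(A(t)-\gamma,0)$. Proposition 2.3(a) and the claim give

$$\mathcal E(f)\ge(a_*-3\rho-e)\|f\|^2\tag{2.11}$$

whenever $\nu(\psi_tf)=0$. Any $f\in L_0^2(\pi)$ can be brought into this hyperplane by adding a constant. This leaves $\mathcal E(f)$ unchanged and does not decrease $\|f\|$. As $\mathcal E\ge0$, (2.11) therefore holds on $L^2_0(\pi)$, and

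$$\|K_0\|\le r^*+3\rho+e.$$

It remains to bound $e$, and we may assume $e>0$. Then $\gamma=a_*-2\rho-e$, and Proposition 2.3(b) provides a probability density $m$ with

$$\nu(m^2)\le\frac1{e+\rho},\qquad e\le\nu(\psi_t)-\nu(m\,Q\psi_t).\tag{2.12}$$

If $e>u$ for some $u>\kappa$, then Proposition 2.1(a) and (2.12) give $e\le u$, a contradiction. So $e\le\kappa$, which proves (2.9).

Next, the variance of $\psi_t$ under $\nu$ is at most $A(t)(1-A(t))\le r^*(1-r^*)+2\rho$. Write $\Delta=\{\rho^2r^*(1-r^*)\}^{1/3}$. By (2.12) and the variance form of (2.2),

$$e^2(e+\rho)\le\Delta^3+2\rho^3.$$

If $e>\Delta+\rho$, then $e^3>\Delta^3+\rho^3$ and $e^2\rho>\rho^3$, which is impossible. Thus $e\le\Delta+\rho$, and (2.10) follows. $\square$

The smallest acceptance probability therefore determines the spectral gap up to a relative error that depends only on $\rho/a_*$.

**Corollary 2.1.** *If $\pi$ is non-atomic and $a_*>0$, then*

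$$1-\Big(\frac\rho{a_*}\Big)^{2/3}-\frac{4\rho}{a_*}\ \le\ \frac{1-\|K_0\|}{a_*}\ \le\ 1.$$

*In particular, the chain has a spectral gap when $a_*\ge6\rho$.*

*Proof.* The lower bound follows from (2.10). The upper bound is well known (see e.g. Brown and Jones (2022)). If $B\subseteq\{a\le a_*+\epsilon\}$, then $\mathcal E(1_B)\le(a_*+\epsilon)\pi(B)$, while $1_B$ has variance $\pi(B)(1-\pi(B))$. Let $\pi(B)$ and then $\epsilon$ tend to zero. $\square$

The middle term of (2.10) cannot be improved, even by a constant factor.

**Theorem 2.2.** *Let $0\le r_0<1$ and $0\le\rho_0\le1$. On $[0,1]$ there are a proposal with a symmetric density between $1/2$ and $3/2$, and a target, such that $\rho\le\rho_0$, $r^*=r_0$, and $K_0$ has an eigenvalue at least*

$$r_0+\{\rho_0^2r_0(1-r_0)\}^{1/3}-2\rho_0.$$

*Proof.* Let $\nu$ be the Lebesgue measure, and put $v=1-r_0$ and $\Delta=(\rho_0^2r_0v)^{1/3}$. If $\Delta\le2\rho_0$, take $Q(x,\cdot)=\nu$ and let $\pi$ be uniform on an interval of length $v$. Then $K_0=r_0I$.

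Suppose that $\Delta>2\rho_0$. Then $0<8\rho_0<r_0v$, and so $\Delta<r_0v/4$. Let $e\in(0,r_0)$ solve

$$e^3=\rho_0^2\,v\,(r_0-e).$$

We have $e<\Delta$ and $(e+\rho_0)^3\ge e^3+\rho_0^2ve=\Delta^3$, so that $e\ge\Delta-\rho_0$. With $v'=r_0-e$, we also have $e<v/4$, $e<v'/3$ and $e<1/16$.

Divide $[0,1]$ into intervals $I_0,I_1,I_2$ of lengths $v',e,v$. Set

$$g=1_{I_1}-e,\qquad h=\frac{1_{I_2}}v-\frac{1_{I_0}}{v'},\qquad q(x,y)=1-\frac e{1-e}\{g(x)h(y)+h(x)g(y)\}.$$

Explicitly, $q(x,y)=1-eh(y)$ if $x\in I_1$, and $q(x,y)=1+\frac{e^2}{1-e}\{h(x)+h(y)\}$ if $x,y\notin I_1$. Hence $1/2\le q\le3/2$.

The functions $g$ and $h$ are centered and orthogonal, with $\nu(g^2)=e(1-e)$ and $\nu(h^2)=(1-e)/(vv')$. So $Q(x,dy)=q(x,y)dy$ is a $\nu$-reversible transition kernel with $\rho=e^{3/2}/\sqrt{vv'}=\rho_0$.

Take $w$ proportional to $\rho_01_{I_1}+1_{I_2}$. For $x\in I_1$ we have $Q(x,I_1)=e$ and $Q(x,I_2)=v-e$, so $a(x)=v$. For $x\in I_2$ we have $a(x)\ge Q(x,I_2)>v$. Thus $r^*=r_0$.

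The chain moves from any point of $I_1$ to $I_2$ with probability $v-e$, and from any point of $I_2$ to $I_1$ with probability $\rho_0e(1-e/v)$. Therefore $1_{I_1}-\pi(I_1)$ is an eigenfunction, with eigenvalue

$$1-(v-e)-\rho_0e(1-e/v)\ \ge\ r_0+e-\rho_0\ \ge\ r_0+\Delta-2\rho_0.\qquad\square$$

**Remark 2.1.**

1. The example explains the exponent. A set of measure $e$ holds the chain for a reason that $r$ does not record: with probability $e$, a move within the set is proposed and accepted. For the IMH, this is offset by a smaller rejection probability on the set. Removing the offset means changing the proposal by $e$ on a set of measure $e$, which has size $e^{3/2}$ in $L^2(\nu)$.

2. Corollary 2.1 needs some lower bound on $a_*/\rho$. Let $\nu$ be non-atomic, let $Q=\rho I+(1-\rho)\nu$, and let $\pi=\nu(\cdot\mid B)$. Then $a_*\ge\rho$, but the gap is $(1-\rho)\nu(B)$, which can be arbitrarily small.

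3. In the surrogate transition method (Liu (2001)), the proposal consists of $n$ steps of a $\nu$-reversible chain with norm $\rho_1$ on $L^2_0(\nu)$. Then $\rho=\rho_1^n$. For non-atomic $\pi$, the gap is $a_*(1-o(1))$ as soon as $\rho_1^n=o(a_*)$, where $a_*$ refers to the $n$-step proposal.

We turn to the rest of the spectrum.

**Theorem 2.3.** *For every $\nu$-reversible proposal, every target $\pi\ll\nu$ and every $\lambda\in\sigma(K_0)$,*

$$\operatorname{dist}\big(\lambda,\text{ess-ran}(r)\big)\le3\rho+6\kappa\le7\rho^{2/3}.\tag{2.13}$$

*Conversely, if $\pi$ is non-atomic, every point of $\text{ess-ran}(r)$ is within $\rho$ of $\sigma(K_0)$.*

*Proof.* The second inequality in (2.13) follows from (2.3). The first follows from (2.9) if $\lambda>r^*$, and from $K\ge M_r-\rho I$ if $\lambda<\text{ess-inf}(r)$.

It remains to treat $\lambda$ in a bounded gap $(1-c,1-b)$ of $\text{ess-ran}(r)$, where $0\le b<c\le1$. Up to a null set, $\mathcal S_+$ is the disjoint union of

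$$D_1=\{x\in\mathcal S_+:a(x)\le b\}\qquad\text{and}\qquad D_2=\{x\in\mathcal S_+:a(x)\ge c\}.$$

Fix $u>\kappa$ and put

$$\beta_1=b+2\rho+6u,\qquad\beta_2=c-2\rho-2u.$$

It is enough to show that $I-K$ has no spectrum in $(\beta_1,\beta_2)$, and we may assume $\beta_1<\beta_2$.

We shall find subspaces with $V_1+V_2=L^2(\pi)$ and

$$\mathcal E(f)\le\beta_1\|f\|^2\ \text{ on }V_1,\qquad\mathcal E(f)\ge\beta_2\|f\|^2\ \text{ on }V_2.\tag{2.14}$$

This suffices, by an argument familiar from minimax principles in spectral gaps (see e.g. Griesemer and Siedentop (1999)). Let $\epsilon>0$, let $z\in[\beta_1+\epsilon,\beta_2-\epsilon]$, and put $T=I-K-zI$. For $f=f_1+f_2$ with $f_i\in V_i$,

$$\langle Tf,f_2-f_1\rangle=\langle Tf_2,f_2\rangle-\langle Tf_1,f_1\rangle\ge\epsilon(\|f_1\|^2+\|f_2\|^2)\ge\epsilon\|f\|\,\|f_2-f_1\|.$$

Hence $\|Tf\|\ge\epsilon\|f\|$, and the self-adjoint operator $T$ is invertible.

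If $\nu(D_2)\le u$, Proposition 2.2 shows that $V_i=L^2(D_i)$ satisfy (2.14). Assume from now on that $\nu(D_2)>u$. On $D_2$ we have $Q1_{\mathcal S_+}\ge c$, so Proposition 2.1(b) gives $\nu(\mathcal S_+)>c-u$. Since $\beta_1<\beta_2$, we can then choose levels $s,t,t'$ with

$$A(s)=b+u,\qquad A(t)=b+\rho+4u,\qquad A(t')=c-u.$$

Define

$$V_1=L^2(D_1)+\mathbb R\,1_{D_2\cap L_t},\qquad V_2=\{f\in L^2(D_2):\nu(\psi_{t'}f)=0\}.$$

*The bound on $V_2$.* Apply Proposition 2.3 with $D=D_2$ at the level $t'$. On $D_2\cap H_{t'}$, (2.5) gives $Q\psi_{t'}\ge c=A(t')+u$. So $\tau\le\nu(D_2\cap H_{t'})\le u$ by Proposition 2.1(b).

If $\gamma<c-\rho-u$, then Propositions 2.3(b) and 2.1(a) give $\gamma\ge A(t')-u=c-2u$. In all cases $\gamma\ge c-\rho-2u$. Proposition 2.3(a) now gives the second inequality in (2.14).

*The mass below the level $t$.* On $D_1\cap L_s$, (2.5) gives $Q\psi_s\le b=A(s)-u$, so this set has $\nu$-measure at most $u$. Since $\nu(H_s)\le A(s)$, we get $\nu(D_1)\le b+2u$.

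On $D_2\cap H_t$ we have $Q\psi_t\ge c\ge A(t)+u$, so this set also has measure at most $u$. Thus $\nu(H_t)\le b+3u$, and (2.4) gives $\pi(L_t)/t\ge u$.

The law $\mu=\pi(\cdot\mid L_t)$ therefore has density at most $1/u$ with respect to $\nu$. Put $\delta=A(t)-Q\psi_t$. Parts (a) and (c) of Proposition 2.1 give

$$|\mu(\delta)|\le u,\qquad\mu\{(\delta-u)_+^2\}\le u^2.\tag{2.15}$$

On $D_1\cap L_t$ we have, by (2.5),

$$0\le a-Q\psi_t+\rho\le\delta-4u.\tag{2.16}$$

In view of (2.15), $\mu$ cannot be carried by $D_1$. So $\pi(D_2\cap L_t)>0$, and the function $1_{D_2\cap L_t}$ lies outside the hyperplane $V_2$ of $L^2(D_2)$. This proves that $V_1+V_2=L^2(\pi)$.

*The bound on $V_1$.* Let $f\in V_1$. It equals a constant $\theta$ on $D_2\cap L_t$ and vanishes on $D_2\cap H_t$. Write $\mathcal E=\mathcal E^++\mathcal E^-$, where

$$\mathcal E^\pm(f)=\pi(f^2U_t^\pm1)-\langle f,U_t^\pm f\rangle\le\pi\{f^2(U_t^\pm1+\rho)\}.$$

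The form $\mathcal E^-$ only involves differences of values of $f$ on $L_t$, so $\mathcal E^-(f)=\mathcal E^-((f-\theta)1_{L_t})$. Using (2.6) and the identity $Q\psi_t+\rho-\beta_1=-(\delta+2u)$, we get

$$\mathcal E(f)-\beta_1\|f\|^2\le\int_{H_t}(a+\rho-\beta_1)f^2d\pi+\int_{L_t}F\,d\pi,$$

where

$$F=-(\delta+2u)f^2+(a-Q\psi_t+\rho)(f-\theta)^2.$$

The first integral is non-positive, because $f=0$ on $D_2\cap H_t$ and $a\le b$ on $D_1$.

On $D_2\cap L_t$ we have $F=-(\delta+2u)\theta^2$. On $D_1\cap L_t$ we use (2.16) and maximize over the value of $f$:

$$F\le\max_{y\in\mathbb R}\big\{-(\delta+2u)y^2+(\delta-4u)(y-\theta)^2\big\}=\theta^2\Big\{-(\delta+2u)+\frac{(\delta+2u)^2}{6u}\Big\}.$$

On this set $\delta\ge4u$, so $0\le\delta+2u\le2(\delta-u)$. Hence, on all of $L_t$,

$$F\le\theta^2\Big\{-(\delta+2u)+\frac2{3u}(\delta-u)_+^2\Big\}.$$

By (2.15), $\mu(F)\le\theta^2(-u+2u/3)\le0$. This proves (2.14). Letting $u\downarrow\kappa$ gives (2.13).

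Finally, let $\pi$ be non-atomic and $\lambda\in\text{ess-ran}(r)$. There is an orthonormal sequence $(f_n)$ in $L^2_0(\pi)$ with $\|(r-\lambda)f_n\|\to0$. Since $J$ is compact, $\|Jf_n\|\to0$. Thus $\limsup\|(K_0-\lambda I)f_n\|\le\|U-J\|\le\rho$, and so $\operatorname{dist}(\lambda,\sigma(K_0))\le\rho$. $\square$

For $\rho=0$ this recovers the theorem of Atchadé and Perron (2007) and Gåsemyr (2006). Theorem 2.2 with $r_0=1/2$ shows that the exponent $2/3$ in (2.13) cannot be increased.

Reversibility of the proposal can be dropped if its dependence is measured in the Hilbert-Schmidt norm.

**Corollary 2.2.** *Let $Q(x,dy)=q(x,y)\nu(dy)$ be any transition kernel with a density with respect to a probability measure $\nu$, and let*

$$\epsilon^2=\iint(q(x,y)-1)^2\,\nu(dx)\nu(dy).$$

*For every target $\pi\ll\nu$, the spectrum on $L^2_0(\pi)$ of the MH chain with proposal $Q$ lies within $12\,\epsilon^{2/3}$ of $\text{ess-ran}(r)$.*

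*Proof.* We may assume $\epsilon\le1$, since the distance is at most 2. Define a symmetric function $\tilde q$ on $\mathcal S_+\times\mathcal S_+$ by

$$\min\{w(x)q(x,y),\,w(y)q(y,x)\}=\min\{w(x),w(y)\}\,\tilde q(x,y),$$

and set $\tilde q=1$ elsewhere. The MH operator is then given by (2.1), with $\tilde Q(x,dy)=\tilde q(x,y)\nu(dy)$ in place of $Q$.

On $\mathcal S_+\times\mathcal S_+$, the value $\tilde q(x,y)$ lies between $q(x,y)$ and $q(y,x)$. Hence $\iint(\tilde q-1)^2d\nu\,d\nu\le2\epsilon^2$, and $\tilde Q$ satisfies (2.2) with $\rho=\sqrt2\,\epsilon$.

The kernel $\tilde Q$ need not have total mass one. However, the proofs of (2.9) and of the first inequality in (2.13) use only its symmetry and non-negativity, the bound $a\le1$, the inequality (2.2) and the three conclusions of Proposition 2.1. For $u>\rho^{2/3}$ we have $\nu(\delta^2)\le\rho^2\le u^3$. Those conclusions then follow from the Cauchy-Schwarz and Chebyshev inequalities. The distance is therefore at most $3\rho+6\rho^{2/3}\le12\,\epsilon^{2/3}$. $\square$

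For a particular proposal, $\kappa$ can be much smaller than $\rho^{2/3}$. We illustrate this with the pCN proposal (Cotter et al. (2013)). Let $\nu$ be the standard Gaussian measure on $\mathbb R^N$, with $1\le N\le\infty$. Let $Q(x,\cdot)$ be the law of $\rho x+\sqrt{1-\rho^2}\,Z$, where $Z\sim\nu$ and $0<\rho<1$. This kernel is $\nu$-reversible and has norm $\rho$ on $L^2_0(\nu)$. Denote by $\varphi$ and $\Phi$ the standard normal density and distribution function.

**Theorem 2.4.** *For the pCN proposal, as $\rho\downarrow0$ and uniformly in $N$,*

$$\sup_{\pi\ll\nu}\big(\|K_0\|-r^*\big)=(1+o(1))\,\varphi(0)\,\rho\sqrt{2\log(1/\rho)}.$$

*Proof.* Put $\rho'=\rho/\sqrt{1-\rho^2}$ and $\ell=\varphi(0)\rho'$. Let $\psi$ take values in $[0,1]$ and depend on finitely many coordinates. In finite dimension,

$$\|Q(x,\cdot)-Q(y,\cdot)\|_{var}=2\Phi(\rho'|x-y|/2)-1\le\ell|x-y|.$$

So $\delta=\pm(Q\psi-\nu(\psi))$ is centered and $\ell$-Lipschitz. By Gaussian concentration (Ledoux (2001)), $\nu(\exp(s\delta))\le\exp(s^2\ell^2/2)$ for all $s$. For a probability density $m\in L^2(\nu)$ and $s>0$, the Jensen and Cauchy-Schwarz inequalities give

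$$s\,\nu(m\delta)\le\log\nu(m\exp(s\delta))\le\tfrac12\log\nu(m^2)+s^2\ell^2.$$

Optimizing in $s$ yields $\nu(m\delta)\le\ell\sqrt{2\log\nu(m^2)}$. This extends to all measurable $\psi$ with values in $[0,1]$ by approximation in $L^2(\nu)$. Consequently

$$\kappa\le\max\big\{\rho,\ \ell\sqrt{2\log(1+1/\rho)}\big\},$$

and the upper bound follows from (2.9).

For the lower bound, fix $\eta\in(0,1)$ and put $s=\eta\sqrt{2\log(1/\rho)}$. Let $I_1=\{-s-1<x_1<-s\}$ and $I_2=\{x_1>0\}$. Take $w$ proportional to $\epsilon1_{I_1}+1_{I_2}$, with $0<\epsilon<1$.

On $I_2$ we have $a\ge Q(x,I_2)\ge1/2$. For $x\in I_1$ and small $\rho$,

$$\tfrac12-\ell(s+1)\le Q(x,I_2)\le\Phi(-\rho's),\qquad Q(x,I_1)\ge\varphi(s+2)=\rho^{\eta^2+o(1)}\ge\ell(s+1).$$

Hence $a\ge1/2$ on $I_1$ also, and $r^*\le1/2$. The test function $1_{I_1}-\pi(I_1)$ shows that

$$1-\|K_0\|\le\frac{\mathcal E(1_{I_1})}{\pi(I_1)\pi(I_2)}\le\frac{\Phi(-\rho's)}{\pi(I_2)}.$$

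Letting $\epsilon\downarrow0$, the supremum is at least $\frac12-\Phi(-\rho's)=(1+o(1))\varphi(0)\rho s$. Since $\eta<1$ is arbitrary, the result follows. $\square$

**Remark 2.2.**

1. For $\pi=\nu$ we have $r=0$ and $\|K_0\|=\rho$. So for every reversible proposal, the supremum over all targets of the distance in (2.13) lies between $\rho$ and $7\rho^{2/3}$. It is of order $\rho\sqrt{\log(1/\rho)}$ for pCN. If $\sup_x\|Q(x,\cdot)-\nu\|_{var}\le\epsilon$, then $\kappa\le\epsilon$ and $\rho\le2\epsilon$, so it is at most $12\epsilon$.

2. The Hilbert-Schmidt norm in Corollary 2.2 cannot be replaced by the operator norm. Let $B$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and let $E$ be the $n\times n$ matrix of ones. On $2n$ points, consider
$$Q=\frac1{2n}\begin{pmatrix}E&E+B\\E-B^{T}&E\end{pmatrix}.$$
This kernel preserves the uniform law $\nu$ and has norm $(2n)^{-1/2}$ on $L^2_0(\nu)$. For $\pi=\nu$, every proposed move between the two halves is rejected. Thus $r\equiv1/2$, while $1\in\sigma(K_0)$.

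3. The coefficient of the middle term in (2.10) and the constant in Theorem 2.4 are sharp. We have not tried to optimize the other numerical constants.
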